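\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EXPSPACE}{\textsc{ExpSpace}}
\newcommand{\TWOEXP}{\textsc{2ExpSpace}}
\newcommand{\Qs}{\mathcal{Q}_s}
\newcommand{\Qt}{\mathcal{Q}_t}
\newcommand{\Qv}{\mathcal{Q}_v}
\newcommand{\As}{\Sigma_s}
\newcommand{\At}{\Sigma_t}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Same}{\mathit{Same}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lab}[1]{\mathsf{#1}}

\title{Exact Synthesis of Conjunctive Regular Path Views:\\
2ExpSpace-Complete with Unions, Undecidable Without}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
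\maketitle

\begin{abstract}
Exact view synthesis asks for one view per source relation such that, in each
of a given set of schema mappings, the source query becomes equivalent to the
target query. Over graph databases, with mappings made of unions of conjunctive
two-way regular path queries (UC2RPQs), the existence of such views was known
to be decidable in \TWOEXP{} when every view is a single path query. We remove
this restriction. The problem stays in \TWOEXP{} when the views are arbitrary
binary UC2RPQs, and such views exist whenever any homomorphism-closed views do.
We prove a matching lower bound, which also shows that the known bound for path
views is optimal. Finally, we show that the problem is undecidable when each
view must be a single conjunctive regular path query, one-way or two-way. Both
hardness results hold for one source relation and for mappings made of one-way
conjunctive regular path queries.
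\end{abstract}

\section{Introduction}

A \emph{view} describes a data set by a query over another schema. In
local-as-view data integration, every source is described in this way, and
queries over the target schema are answered through these
descriptions~\cite{Hale01,Lenz02}. Often, however, the designer knows only that
certain queries over the sources correspond to certain queries over the target.
Calvanese, De Giacomo, Lenzerini and Vardi~\cite{CDLV10} introduced \emph{view
synthesis}, the problem of deriving views from such schema mappings. We study
its exact variant over graph databases, where substituting the views in each
source query must give a query equivalent to its target query.

\smallskip\noindent{\bf Synthesis of path views.}
When queries and views are regular path queries (RPQs), the existence of exact
views is decidable in \EXPSPACE~\cite{CDLV10}. This case is essentially the
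regular language matching problem, which Bala proved
\EXPSPACE-complete~\cite{Bala06}. The most general result of~\cite{CDLV10} on
graph databases is a \TWOEXP{} upper bound for mappings made of conjunctive
RPQs (CRPQs), or of unions of conjunctive two-way RPQs (UC2RPQs). The same
authors later developed this line of work as the simplification of schema
mappings~\cite{CDLV13}. For this case we know of no earlier lower bound beyond
the \EXPSPACE-hardness inherited from query containment~\cite{CDLV00}.

\smallskip\noindent{\bf What if a view is more than a path?}
The \TWOEXP{} procedure searches only for views that are RPQs or two-way RPQs
(2RPQs). The corresponding theorem of~\cite{CDLV10} names CRPQs as the view
language, but the text before it restricts the views to RPQs, because
substituting CRPQs in a CRPQ need not give a CRPQ. The restriction excludes
very simple solutions: no path view makes $a(x,y)$ equivalent to
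$b(x,y)\land c(x,y)$. It is also built into the technique, which treats a view
as a set of words.

\smallskip\noindent{\bf Contributions of the paper.}
We determine the complexity of exact view existence both with and without this
restriction. Source relations, and hence views, are binary throughout.
\begin{itemize}
\item For UC2RPQ mappings and UC2RPQ views, the problem is in \TWOEXP{}
(Theorem~\ref{thm:upper}). Moreover, UC2RPQ views exist whenever
homomorphism-closed views exist. The same procedure therefore decides the
problem for views in pure Datalog, or in the regular queries of~\cite{RRV17}.
\item The problem is \TWOEXP-hard for CRPQ mappings and every class of monotone
views that contains the RPQs (Theorem~\ref{thm:lower}). Thus our upper bound
and that of~\cite{CDLV10} are both optimal.
\item For CRPQ mappings, and views that must be CRPQs or C2RPQs, the problem is
undecidable (Theorem~\ref{thm:undec}). In particular, the bound
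of~\cite{CDLV10} on exact view existence cannot be extended to CRPQ views.
\end{itemize}

Several ingredients come from earlier work. Our types generalize the congruence
classes of~\cite{CDLV10} from words to graphs, by a composition argument in the
style of Feferman and Vaught~\cite{FV59}. Enlarging a solution to a saturated
one goes back to Conway~\cite{Conw71}, and queries built from sublanguages of
the given automata are used in~\cite{FM,FMR25} to approximate and minimize
queries. Comparing addresses by parallel atoms is taken from~\cite{CDLV00}, and
our way of eliminating a union adapts one used for tree patterns~\cite{MS04}.
Products of databases are used to study CRPQ definability in~\cite{ANS13,BR17}.
Our undecidability proof also uses a product, and encodes a tiling in the
choice of the factor from which each atom takes its witness.

\smallskip\noindent{\bf Organization of the paper.}
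Sections~\ref{sec:prelim} and~\ref{sec:problem} give the background and the
problem. Section~\ref{sec:upper} proves the upper bound,
Section~\ref{sec:lower} the lower bound, and Section~\ref{sec:undec}
undecidability. Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

A \emph{database} over an alphabet $\Sigma$ is a finite directed graph with
edges labeled in $\Sigma$. A \emph{semipath} may traverse a $b$-edge backwards,
reading $b^-$, so that it spells a word over
$\Sigma^\pm=\Sigma\cup\{b^-\mid b\in\Sigma\}$. A \emph{2RPQ} is a regular
language over $\Sigma^\pm$. It returns the pairs of nodes joined by a semipath
that spells one of its words. Languages are given by nondeterministic word
automata (NWAs), with $\varepsilon$-transitions allowed, one initial state and
one final state. The 2RPQ $\varepsilon$ expresses equality.

A \emph{C2RPQ} is a conjunction of atoms $R(z,z')$, where $R$ is a 2RPQ, with a
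tuple of head variables. The other variables are existentially quantified.
Using $\varepsilon$-atoms, we may assume that the head variables are distinct
and that every variable occurs in an atom. A C2RPQ is \emph{connected} if the
undirected graph formed by its variables and atoms is connected. A
\emph{UC2RPQ} is a finite union of C2RPQs of the same arity. RPQs, CRPQs and
UCRPQs are the versions without inverse letters. We write $q^D$ for the answer
to $q$ on $D$, and $\sqsubseteq$ and $\equiv$ for containment and equivalence.
A query is \emph{nonempty} if it has an answer on some database.

A query is \emph{monotone} if its answers persist when nodes and edges are
added. It is \emph{homomorphism-closed} if homomorphisms between databases map
answers to answers. UC2RPQs have both properties. An \emph{expansion} of a
C2RPQ is a database obtained by replacing each atom with a fresh semipath that
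spells a word of its language, where the empty word identifies the two
endpoints. A C2RPQ $q$ returns a tuple on $D$ iff some expansion of $q$ has a
homomorphism to $D$ that sends the head to this tuple. Hence, for
homomorphism-closed $q'$, we have $q\sqsubseteq q'$ iff $q'$ returns the head
tuple on every expansion of $q$.

We use three known results. The first is a form of the refined containment
bound of Figueira and Morvan.

\begin{fact}[{\cite[Proposition~3.11]{FM}}]\label{fact:cont}
For UC2RPQs $q$ and $q'$, where each disjunct of $q'$ has at most $m$ atoms,
$q\sqsubseteq q'$ can be decided in space $(|q|+|q'|)^{O(m)}$.
\end{fact}

The second results from the standard encoding of space-bounded computations by
corridor tilings~\cite{vEB97}.

\begin{fact}\label{fact:corridor}
The following problem is \TWOEXP-complete. The input is $n\ge1$ in unary, a set
$T$ of tiles, relations $C_h,C_v\subseteq T\times T$, and tiles
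$t_{\mathit{in}},t_{\mathit{fin}}$. The question is whether some rectangle of
width $2^{2^n}$ can be tiled so that horizontally adjacent pairs are in $C_h$,
vertically adjacent pairs are in $C_v$, the first row begins with
$t_{\mathit{in}}$, and the last row ends with $t_{\mathit{fin}}$.
\end{fact}

The third is Berger's theorem~\cite{Berg66}, after the usual recoding of tiles
as binary blocks.

\begin{fact}\label{fact:domino}
The following problem is complete for the recursively enumerable sets
(r.e.-complete). The input is $\ell\ge1$ and a set of \emph{forbidden blocks}
$\beta:\{0,\dots,\ell-1\}^2\to\{1,2\}$. The question is whether every coloring
$\mathbb{Z}^2\to\{1,2\}$ contains a translate of a forbidden block.
\end{fact}

\section{The Exact View-Synthesis Problem}\label{sec:problem}

We follow the setting of~\cite{CDLV10}. Let $\As$ and $\At$ be disjoint source
and target alphabets. A \emph{mapping} $q_s\leadsto q_t$ consists of a query
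$q_s\in\Qs$ over $\As\cup\At$ and a query $q_t\in\Qt$ over $\At$, of the same
arity. \emph{Views} $V$ assign to each $a\in\As$ a binary query $V(a)\in\Qv$
over $\At$, possibly empty. Here $\Qs$, $\Qt$ and $\Qv$ are classes of queries.

To evaluate $q_s[V]$ on a database $D$ over $\At$, we add an $a$-edge for each
$a\in\As$ and each pair in $V(a)^D$, and evaluate $q_s$ on the result. For path
views this agrees with syntactic substitution, but the definition requires no
closure property of the query classes. If $q_s$ and the views are
homomorphism-closed, so is $q_s[V]$.

\begin{definition}
Views $V$ \emph{exactly capture} a finite set $M$ of mappings if, for each
$q_s\leadsto q_t$ in $M$, the query $q_t$ is nonempty and $q_s[V]\equiv q_t$.
Given $M$, \emph{exact view existence} asks whether there are such views, and
\emph{exact view synthesis} asks to compute them.
\end{definition}

\section{Type-based Solution for UC2RPQs}\label{sec:upper}

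Fix a set $M$ of UC2RPQ mappings, and let $n$ be the size of the input.
``Exponential'' means $2^{n^{O(1)}}$, and ``doubly exponential'' means
$2^{2^{n^{O(1)}}}$. We first reduce the search to finitely many candidate
views, and then show how to test a candidate.

\subsection{Types}

Let $A$ be the disjoint union of the NWAs in the target queries, an NWA for
each letter of $\At$, and an NWA for $\varepsilon$. For states $p,p'$, let
$A_{pp'}$ be the 2RPQ of the words that lead from $p$ to $p'$. Let $k$ be the
largest number of variables in a disjunct of a target query. A C2RPQ is
\emph{small} if all its atoms have the form $A_{pp'}(z,z')$ and it has at most
$k$ existential variables. Every disjunct of a target query is small.

Let $\Phi$ be the set of small C2RPQs with head $(x,y)$ and existential
variables among $z_1,\dots,z_k$. Viewed as sets of atoms, these queries have
polynomial size, and there are exponentially many. A \emph{pointed database}
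$(D,s,t)$ is a database over $\At$ with two \emph{terminals} $s,t$, possibly
equal. Its \emph{type} is
\[
  \tp(D,s,t)=\{\varphi\in\Phi\mid (s,t)\in\varphi^D\}.
\]
Let $\TT$ be the set of all types. A set $\tau\subseteq\Phi$ is a type iff the
conjunction of $\tau$ is not contained in the union of $\Phi\setminus\tau$. (In
conjunctions, existential variables are always renamed apart.) By
Fact~\ref{fact:cont}, we can compute $\TT$ in doubly exponential space.

For $\T\subseteq\TT$, define the UC2RPQ
\[
  Q_\T=\bigvee_{\tau\in\T}\ \bigwedge_{\varphi\in\tau}\varphi .
\]
It has doubly exponential size, and it returns $(s,t)$ on $D$ iff $\tp(D,s,t)$
includes some member of $\T$.

A \emph{skeleton} is a finite directed multigraph $H$ without isolated nodes.
Given a pointed database $(D_e,s_e,t_e)$ for each edge $e$, we form $H[\bar D]$
from disjoint copies of the $D_e$, by identifying $s_e$ with the start of $e$
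and $t_e$ with its end. If $s_e=t_e$, the two ends of $e$ are thereby
identified. The variables and atoms of a C2RPQ $\gamma$ form a skeleton
$H_\gamma$.

\begin{lemma}\label{lem:comp}
Let $\varphi$ be a small C2RPQ and $\bar u$ a tuple of nodes of $H$. Whether
$\varphi$ returns $\bar u$ on $H[\bar D]$ depends only on the types of the
$D_e$, and a positive answer persists when these types grow. The answer can be
computed from the types in time $2^{(n+|H|+|\varphi|)^{O(1)}}$.
\end{lemma}

\begin{proof}
Consider the following test. For each edge $e$, say from $u$ to $u'$, choose
$\varphi_e\in\tp(D_e,s_e,t_e)$ and write down the atoms of $\varphi_e(u,u')$
with fresh existential variables. Close the resulting set of atoms under the
rule
\[
  A_{pp'}(z,z')\land A_{p'p''}(z',z'')\ \Rightarrow\ A_{pp''}(z,z'').
\]
Accept if some substitution for the existential variables of $\varphi(\bar u)$
puts all its atoms in this set. Whether some choice leads to acceptance depends
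monotonically on the types, and can be decided in the stated time. We show that
some choice does iff $\varphi$ returns $\bar u$ on $H[\bar D]$.

Each $D_e$ maps homomorphically to $H[\bar D]$, and the rule is valid in every
database. So acceptance implies that $\varphi$ returns $\bar u$.

Conversely, take a match of $\varphi(\bar u)$. For the value of each
existential variable, choose a representative in one of the $D_e$. Represent
each node of $\bar u$ by a terminal attached to it. For each atom
$A_{pp'}(z,z')$, fix a witnessing semipath and a run of $A$ from $p$ to $p'$ on
its label. The semipath splits into pieces, each inside one $D_e$, that lead
from the representative of $z$ to that of $z'$, with consecutive pieces meeting
in terminals attached to the same node of $H$. Empty pieces are allowed; in
particular, they lead between $s_e$ and $t_e$ when these coincide.

By the run, each piece in $D_e$ witnesses an atom $A_{p_1p_2}$ whose arguments
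are among $x$ (for $s_e$), $y$ (for $t_e$), and the at most $k$ existential
variables represented in $D_e$. Let $\varphi_e$ consist of these atoms,
$\varepsilon(x,x)$ and $\varepsilon(y,y)$. Then
$\varphi_e\in\tp(D_e,s_e,t_e)$, and the rule reassembles every atom of
$\varphi(\bar u)$ from its pieces.
\end{proof}

The \emph{concatenation} of two pointed databases identifies the second
terminal of the first with the first terminal of the second. The \emph{reverse}
of a pointed database swaps its terminals. By Lemma~\ref{lem:comp}, both induce
monotone operations on $\TT$, computable in exponential time. We regard a word
$w$ over $\At^\pm$ as a pointed database, namely a fresh semipath spelling $w$,
and write $\tp(w)$ for its type.

\subsection{A normal form for views}

Let $V$ be homomorphism-closed views. An \emph{instance} of $a\in\As$ is a
pointed database $(D,s,t)$ with $(s,t)\in V(a)^D$. The only instance of
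$b\in\At$ is a single $b$-edge, and the instances of $c^-$ are the reverses of
those of $c$. An \emph{unfolding} of $q_s$ is a database $H_\gamma[\bar D]$,
where $\gamma$ is a disjunct of $q_s$ and each $D_e$ is a concatenation of
instances of the successive letters of a word in the language of the atom $e$.
For the empty word, $D_e$ is a single node.

\begin{lemma}\label{lem:unfold}
$q_s[V]\sqsubseteq q_t$ iff $q_t$ returns the head tuple on every unfolding
of $q_s$.
\end{lemma}

\begin{proof}
Since the views are homomorphism-closed, $q_s[V]$ returns the head tuple on
every unfolding. This gives one direction. For the other, take a match showing
$\bar u\in q_s[V]^D$. Whenever a witnessing semipath uses an $a$-edge $(s,t)$
with $a\in\As$, take a copy of $(D,s,t)$ as the instance of $a$. The resulting
unfolding has a homomorphism to $D$ that sends the head to $\bar u$. Hence
$\bar u\in q_t^D$.
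\end{proof}

\begin{lemma}\label{lem:normal}
If $M$ is exactly captured by homomorphism-closed views $V$, then it is exactly
captured by views $V'$ of the form $V'(a)=Q_{\T_a}$, with $\T_a\subseteq\TT$.
\end{lemma}

\begin{proof}
Let $\T_a$ be the set of types of the instances of $a$ under $V$. Then
$V(a)\sqsubseteq V'(a)$, so $q_t\sqsubseteq q_s[V']$ for every mapping. Now
take an unfolding under $V'$. Each instance in it can be replaced by an
instance under $V$ whose type is included in its own. This gives an unfolding
under $V$, on which $q_t$ returns the head tuple. By Lemma~\ref{lem:comp}, it
does so on the original unfolding too. Lemma~\ref{lem:unfold} gives
$q_s[V']\sqsubseteq q_t$.
\end{proof}

\subsection{Testing the candidates}

In the next two lemmas, $V(a)=Q_{\T_a}$ for given sets $\T_a\subseteq\TT$, and
$q_s\leadsto q_t$ is in $M$.

\begin{lemma}\label{lem:sound}
$q_s[V]\sqsubseteq q_t$ can be decided in doubly exponential space.
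\end{lemma}

\begin{proof}
Every member of $\T_a$ is the type of an instance of $a$, and the type of every
instance includes a member of $\T_a$. By Lemmas~\ref{lem:comp}
and~\ref{lem:unfold}, it thus suffices to examine the unfoldings in which the
instances of each $a$ have types in $\T_a$. For each atom $e$ of a disjunct
$\gamma$ of $q_s$, compute the set of possible types of $D_e$, by reachability
in the product of the NWA of $e$ with $\TT$. For each of the doubly
exponentially many choices of one such type per atom, use Lemma~\ref{lem:comp}
to check that some disjunct of $q_t$ returns the head tuple.
\end{proof}

The other containment needs more care. A view may inspect the whole database,
and may occur under a Kleene star, so $q_s[V]$ need not be a UC2RPQ. However,
we have to evaluate it only on expansions of $q_t$. Once these are annotated
with types, each view can be simulated by a path query.

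\begin{lemma}\label{lem:complete}
$q_t\sqsubseteq q_s[V]$ can be decided in doubly exponential space.
\end{lemma}

\begin{proof}
We treat each disjunct $\gamma$ of $q_t$ separately. Let $R_1,\dots,R_r$ be the
languages of its atoms. Its expansions $E_w$ are described by the words
$w=w_1\#\cdots w_r\#$ with $w_j\in R_j$. We must decide whether $q_s[V]$
returns the head tuple on every $E_w$.

\emph{Positions.} Position $i\in\{0,\dots,|w|\}$ is the point after the first
$i$ letters of $w$. If $i<|w|$, these letters form a word
$w_1\#\cdots w_{j-1}\#v$, where $v$ is a prefix of $w_j$. Let $\nu(i)$ be the
node reached after $v$ on the $j$-th semipath of $E_w$. The map $\nu$ is onto.
We define relations on the positions below $|w|$:
\begin{itemize}
\item for $a\in\As$, the relation $\rho_a$ contains $(i,i')$ iff $V(a)$ returns
$(\nu(i),\nu(i'))$ on $E_w$;
\item for $c\in\At\cup\{\varepsilon\}$, the relation $\rho_c$ is defined in the
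same way from the query $c$;
\item for each head variable $x$ of $\gamma$, the relation $\rho_x$ consists of
the pairs $(i,i)$ such that $\nu(i)$ is the node of $x$.
\end{itemize}

For a word $v=v_0\#v_1\#\cdots\#v_l$, with $l\le r$ and no $\#$ in the $v_j$,
let $\mu(v)=(\tp(v_0),\dots,\tp(v_l))$. There are doubly exponentially many
such values, and $\mu(vv')$ can be computed from $\mu(v)$ and $\mu(v')$.

Positions $i\le i'<|w|$ cut $w$ into three factors. Subdivide the corresponding
edges of $H_\gamma$ by two new nodes, standing for $\nu(i)$ and $\nu(i')$. The
$\mu$-values of the three factors determine the subdivided skeleton and the
types of the words on all its edges. By Lemma~\ref{lem:comp}, we can compute
from them the type of $(E_w,\nu(i),\nu(i'))$ and of its reverse, and whether
$\nu(i)$ equals a given node of $H_\gamma$. So, for each relation $\rho$ above,
the three values determine whether $(i,i')\in\rho$ and whether
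$(i',i)\in\rho$. They also reveal whether $i'<|w|$, since this holds iff the
third factor contains $\#$.

\emph{Annotation.} Let $\hat w$ be the directed path on the positions of $w$ in
which, for each factorization $w=vbv'$ with $b$ a letter, the edge for that
occurrence of $b$ has the label $(\mu(v),b,\mu(v'))$. All edges point forward,
even when $b$ is an inverse letter. The words spelled by the paths $\hat w$ form
a language $K$ with an NWA of doubly exponential size. This NWA checks that
$w\in R_1\#\cdots R_r\#$, that the first prefix value and the last suffix value
are $\mu(\varepsilon)$, and that consecutive labels agree with concatenation.

Each relation $\rho$ is defined on all paths $\hat w$ by one 2RPQ $W$ of doubly
exponential size, which is the union of three parts. The first reads a nonempty
sequence of labels forward. It remembers the prefix value of the first label,
computes $\mu$ of the letters read, and takes the suffix value from the last
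label. It then accepts according to these three values. The second part does
the same backward. The third handles the pairs $(i,i)$. It consists of the
words $\lambda\lambda^-$ for those labels $\lambda$ whose components show that
the start $i$ of the edge satisfies $(i,i)\in\rho$. On a directed path,
$\lambda\lambda^-$ always returns to its starting node. We write $W_c$ and
$W_x$ for the 2RPQs that define $\rho_c$ and $\rho_x$.

\emph{Reduction.} We transform $q_s$ into a Boolean UC2RPQ $\hat q$. In every
atom, substitute $W_c$ for each letter $c$ and the converse of $W_c$ for $c^-$,
and prefix the result with $W_\varepsilon$. For each head variable $x'$ of
$q_s$, add the atom $W_x(x',x')$, where $x$ is the corresponding head variable
of $\gamma$. Then quantify all variables.

Since $\nu$ is onto and each $\rho_c$ is a full preimage under $\nu$, a
transformed atom holds of $(i,i')$ iff both positions are below $|w|$ and the
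original atom, evaluated with the views, holds of $(\nu(i),\nu(i'))$. The
prefix $W_\varepsilon$ ensures this also for the empty word. Hence $\hat q$
holds on $\hat w$ iff $q_s[V]$ returns the head tuple on $E_w$. The paths
$\hat w$ are exactly the expansions of $\exists z,z'\,K(z,z')$. Therefore
\[
  \gamma\sqsubseteq q_s[V]\quad\text{iff}\quad
  \exists z,z'\,K(z,z')\ \sqsubseteq\ \hat q .
\]
The two queries on the right have doubly exponential size and can be built in
doubly exponential space. Each disjunct of $\hat q$ has only $O(n)$ atoms. So
Fact~\ref{fact:cont} decides this containment in doubly exponential space.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Qs$ and $\Qt$ be the UC2RPQs.
\begin{enumerate}
\item If $M$ is exactly captured by homomorphism-closed views, then it is
exactly captured by UC2RPQ views of doubly exponential size. These can be taken
to be UCRPQs if the target queries are UCRPQs.
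\item If $\Qv$ is the UC2RPQs, or any larger class of homomorphism-closed
queries, then exact view existence is in \TWOEXP, and exact view synthesis can
be solved in the same space.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:normal}. If the target queries have no
inverse letters, neither have $A$ and the queries $Q_\T$. For the second claim,
check that the target queries are nonempty, and compute $\TT$. Then enumerate
the families $(\T_a)_{a\in\As}$, each of which takes doubly exponentially many
bits, and test each one by Lemmas~\ref{lem:sound} and~\ref{lem:complete}.
\end{proof}

The argument also yields the bound that~\cite{CDLV10} sketches for RPQ and 2RPQ
views. For such views, Lemma~\ref{lem:unfold} holds with only the words of
$V(a)$ as instances. As in Lemma~\ref{lem:normal}, we may then enlarge $V(a)$
to all words over $\At$ (respectively $\At^\pm$) that have the type of a word
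of $V(a)$. This language has an automaton with state set $\TT$. So $q_s[V]$ is
a UC2RPQ of doubly exponential size with at most $n$ atoms per disjunct, and
Fact~\ref{fact:cont} decides both containments.

\section{A Matching Lower Bound}\label{sec:lower}

\subsection{From constraints to mappings}

Both of our reductions are easier to state with containments than with
equivalences. Let $\Sigma$ be an alphabet disjoint from $\As$, and let $P$ be an
RPQ over $\As\cup\Sigma$. We use two kinds of constraints on views, both
evaluated on databases over $\Sigma$.
\begin{itemize}
\item A \emph{lower constraint} $(L,P)$, where $L$ is a nonempty binary CRPQ
over $\Sigma$, requires $L\sqsubseteq P[V]$.
\item An \emph{upper constraint} $(P,U)$, where $U=U_1\lor\dots\lor U_k$ is a
union of nonempty connected unary CRPQs over $\Sigma$, requires that $s\in U^D$
whenever $(s,t)\in P[V]^D$.
\end{itemize}

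\begin{lemma}\label{lem:constraints}
Let $\At=\Sigma\cup\{\lab{in},\lab{next},\lab{link},\lab{out}\}$, with four new
letters. From a constraint one can compute in polynomial time a CRPQ mapping
such that:
\begin{enumerate}
\item UC2RPQ views over $\Sigma$ that satisfy the constraint exactly capture
the mapping;
\item monotone views over $\At$ that exactly capture the mapping satisfy the
constraint.
\end{enumerate}
\end{lemma}

\begin{proof}
For a lower constraint, take $L(x,y)\land P(x,y)\leadsto L(x,y)$.

For an upper constraint, let $G(x)$ have the variables $o$ and $g_i$, for
$|i|<k$, where $g_0=x$. Its atoms are $\lab{in}(x,g_i)$ for all $i$,
$\lab{next}(g_i,g_{i+1})$ for $i<k-1$, $\lab{link}(g_i,o)$ for $i\ne0$, and
$b(o,o)$ for all $b\in\Sigma$. With non-head variables quantified, let
\begin{align*}
 Q(y_1)&=\bigwedge_{1\le i<k}\lab{next}(y_i,y_{i+1})\ \land
   \bigwedge_{1\le i\le k}\bigl(\lab{link}(y_i,z_i)\land U_i(z_i)\bigr),\\
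 q_t(x)&=G(x)\land\lab{in}(x,y_1)\land Q(y_1),\\
 q_s(x)&=G(x)\land(\lab{in}+\lab{link}\cdot P\cdot\lab{out})(x,y_1)\land Q(y_1).
\end{align*}
The query $q_t$ is nonempty, and $q_t\sqsubseteq q_s[V]$ for all $V$.

(1) A match of $q_s[V]$ that uses the alternative $\lab{in}$ is a match of
$q_t$. Otherwise, $x$ has a $\lab{link}$-edge to a node $s$ that is the first
component of an answer to $P[V]$. By the constraint, $U_j(s)$ holds for some
$j$. Set $y_i=g_{i-j}$, $z_j=s$, and $z_i=o$ for $i\ne j$. Every $U_i$ holds at
$o$, since it is nonempty and $o$ has all $\Sigma$-loops. This is a match
of $q_t$.

(2) Let $(s,t)\in P[V]^D$, with $D$ over $\Sigma$. Take the disjoint union of
$D$, the body of $G$ viewed as a database, and a node $o'$ with a loop for each
letter of $\At$. Add the edges $(x,\lab{link},s)$ and $(t,\lab{out},o')$. By
monotonicity, $q_s[V]$ returns $x$, with $y_1=o'$. Hence $q_t$ returns $x$. In
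its match, $y_1,\dots,y_k$ are $k$ consecutive nodes of the chain
$g_{1-k},\dots,g_{k-1}$, so $y_j=g_0$ for some $j$. The only
$\lab{link}$-successor of $g_0$ is $s$, so $U_j(s)$ holds. Since $U_j$ is
connected and no $\Sigma$-edge joins $D$ to the rest, this match of $U_j$ lies
in $D$.
\end{proof}

\subsection{The reduction}

Take an instance of the problem in Fact~\ref{fact:corridor}. We use one source
symbol $v$. An upper constraint will allow its view to return only pairs that
delimit an error in the encoding of a tiling. A lower constraint will require
an error in every candidate encoding.

Let $\Delta=T\cup\{0,1,\bot,\top\}$, $\Gamma=\Delta\cup\{\ddagger\}$ and
$\Sigma=\Gamma\cup\{\$\}$. Let $I=\{0,1\}^n$ and $B=I(\bot+\top)$. A word of
$B$ consists of an \emph{index} and a \emph{bit}. A \emph{cell} is a word of
$TB^+$, and a \emph{row} is a nonempty sequence of cells followed by
$\ddagger$. A tiling is encoded row by row. Each cell lists the indices
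$0,\dots,2^n-1$ in order, and its bits spell its column number, called its
\emph{address}. Numbers are written least significant digit first.

Let $L$ be the set of nonempty sequences of rows such that:
\begin{itemize}
\item in each cell, the first index is $0^n$, and the last index, and no other,
is $1^n$;
\item in each row, the first cell has only bits $\bot$, and the last cell, and
no other, has only bits $\top$;
\item consecutive tiles in a row are in $C_h$, the first tile of the word is
$t_{\mathit{in}}$, and the last is $t_{\mathit{fin}}$.
\end{itemize}
The language $L$ has an NWA of polynomial size. We assume $L\ne\emptyset$,
since otherwise we know in polynomial time that there is no tiling.

Let $\Same(z,z')$ be the conjunction, for $1\le i\le n$, of the atoms
$S_i(z,z')$, where $S_i$ consists of the words $uwu'$ such that $u,u'\in I$
agree in their $i$-th letter and $w\in\Gamma^*$. On a path, $\Same$ says that
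a factor begins and ends with the same index. Let $J$ consist of the words
$u\beta u'$, with $u,u'\in I$ and $\beta$ a bit, such that
$u'\not\equiv u+1\pmod{2^n}$. An NWA of polynomial size for $J$ guesses a wrong
digit. Let $U(x)$ be the union of the following CRPQs, where $\beta$ and
$\beta'$ range over bits:
\begin{itemize}
\item[(E1)] $(I\,J\,\$)(x,y)$.
\item[(E2)] $(I\,T\,X)(x,z)\land(I\,\beta\,B^*\,T\,B^*I)(z,z')\land
(\beta'\,\$)(z',y)\land\Same(z,z')$, where either $X=(I\top)^*$ and
$\beta'=\beta$, or $X=B^*I\bot B^*$ and $\beta'\ne\beta$.
\item[(E3)] For each $(t,t')\notin C_v$,
\begin{multline*}
(I\,t\,B^*I)(x,z)\land(\beta\,\Delta^*{\ddagger}\,\Delta^*t'B^*I)(z,z')
\land(\beta\,B^*\$)(z',y)\\ {}\land\Same(x,z)\land\Same(x,z').
\end{multline*}
\end{itemize}
Let $\Bad$ be the set of words $w\in\Gamma^*$ such that, for \emph{every}
$u\in I$, the query $U$ returns the first node of the path $uw\$$. On these
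paths, each disjunct defines a language built from regular languages by
concatenation and intersection. Hence $\Bad$ is regular.

\begin{lemma}\label{lem:bad}
A word of $L$ encodes a tiling iff it has no factor in $\Bad$.
\end{lemma}

\begin{proof}
The disjuncts (E1) and (E2) do not depend on $u$. So a factor is in $\Bad$ iff
it matches (E1), or matches (E2), or matches (E3) for every $u$.

No factor matches (E1) iff every cell lists the indices $0,\dots,2^n-1$ in
order. Assume this holds. A match of (E2) exhibits two consecutive cells in a
row and an index at which incrementation fails: the bit stays the same although
all lower bits of the first cell are $\top$, or it changes although one of them
is $\bot$. So no factor matches (E2) iff every row lists the addresses
$0,\dots,2^{2^n}-1$ in order.

Assume this holds too. A factor matches (E3) for every $u$ iff it extends from
the start of a cell to the end of a cell in the next row, the tiles of these
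cells violate $C_v$, and their bits agree at every index. Such a factor exists
iff some vertically adjacent pair is not in $C_v$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Qs$ and $\Qt$ be the CRPQs, and let $\Qv$ be any class of monotone
queries containing the RPQs. Then exact view existence is \TWOEXP-hard, even
for one source symbol and two mappings.

Consequently, it is \TWOEXP-complete for CRPQ or UC2RPQ mappings with RPQ, 2RPQ
or UC2RPQ views, and for CRPQ or UCRPQ mappings with UCRPQ views.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:constraints} to the lower constraint
$(L,\Gamma^*v\,\Gamma^*)$ and the upper constraint $(I\,v\,\$,\,U)$. We show
that exact views exist iff there is no tiling. This suffices, since \TWOEXP{}
is closed under complement.

If there is no tiling, let $V(v)$ be the RPQ $\Bad$. The lower constraint holds
by Lemma~\ref{lem:bad}. The upper constraint holds by the definition of $\Bad$,
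because $U$ is homomorphism-closed.

Conversely, suppose that $w$ encodes a tiling and that monotone views $V$
satisfy both constraints. By the lower constraint, $V(v)$ returns some pair
$(s,s')$ on the path $w$. Fix $u\in I$. Add a fresh path spelling $u$ from a
new node $x$ to $s$, and a $\$$-edge from $s'$ to a new node. By monotonicity,
$V(v)$ still returns $(s,s')$, so $U$ returns $x$.

Every disjunct of $U$ requires a directed path from $x$ that passes through all
its variables and ends with $\$$. So $s'$ does not precede $s$, and this path
spells $uw'\$$, where $w'$ is the factor of $w$ from $s$ to $s'$. Directed
paths between two nodes of this database are unique, so all atoms are witnessed
on this path. As $u$ was arbitrary, $w'\in\Bad$, contradicting
Lemma~\ref{lem:bad}.

The matching upper bounds are those of Section~\ref{sec:upper}.
\end{proof}

\section{Undecidability for CRPQ Views}\label{sec:undec}

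The views $Q_\T$ are unions. We now show that forbidding unions makes the
problem undecidable. We require one view to hold on two families of cycles,
labeled over disjoint alphabets that we call colors. A CRPQ can achieve this by
offering, in each atom, one word of each color. If its variables form a grid,
then the choices made by a match on the diagonal atoms color that grid.

\subsection{The construction}

Take an instance of the problem in Fact~\ref{fact:domino}. For each color
$\kappa\in\{1,2\}$, the alphabet $\Sigma$ has the letters $c_\kappa$,
$d_\kappa$, $e_\kappa$, and $a_{\kappa,r}$ for $r\in\mathbb{Z}_6$. It has one
further letter, $\$$. The second subscript of $a$ is always read modulo $6$,
and $\bar\kappa$ is the color other than $\kappa$. Let
\[
 L_\kappa(x,y)=\exists z\ \ c_\kappa(x,z)\land d_\kappa(x,z)\land
 e_\kappa(y,z)\land(a_{\kappa,0}\cdots a_{\kappa,5})^+(z,z).
\]
The expansions of $L_\kappa$ are the databases $E_\kappa^N$, for $N$ a positive
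multiple of $6$. The nodes of $E_\kappa^N$ are $x$, $y$ and the elements of
$\mathbb{Z}_N$. Its edges are $(x,c_\kappa,0)$, $(x,d_\kappa,0)$,
$(y,e_\kappa,0)$, and $(i,a_{\kappa,i},i+1)$ for $i\in\mathbb{Z}_N$.

A node of a database has the \emph{$\kappa$-mark} $r\in\mathbb{Z}_6$ if it has
an outgoing $a_{\kappa,r}$-edge or an incoming $a_{\kappa,r-1}$-edge. A pointed
database $(D,s,t)$ has a \emph{fault at} the node $z$ in each of the following
cases, for any $\kappa$, $r$ and $r'$:
\begin{itemize}
\item[(F1)] There are edges $(s,c_\kappa,z)$, $(s,d_\kappa,z)$ and
$(t,e_\kappa,z)$.
\item[(F2)] The node $z$ has two different $\kappa$-marks.
\item[(F3)] The node $z$ has incoming $a_{\kappa,r}$-edges from a node with
$\bar\kappa$-mark $r'$ and from a node with $\bar\kappa$-mark $r'+3$.
\item[(F4)] There are a forbidden block $\beta$ and nodes $z_{i,j}$, for
$0\le i,j\le\ell$, with $z_{0,0}=z$, that carry all horizontal edges
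$(z_{i,j},a_{1,r+i},z_{i+1,j})$ and all vertical edges
$(z_{i,j},a_{2,r'+j},z_{i,j+1})$. Moreover, for all $i,j<\ell$, there is an edge
from $z_{i,j}$ to $z_{i+1,j+1}$, labeled $a_{1,r+i}$ if $\beta(i,j)=1$ and
$a_{2,r'+j}$ if $\beta(i,j)=2$.
\end{itemize}
Let $U$ return the nodes $s$ for which (F1) holds with some $t$ that has an
outgoing $\$$-edge, or for which one of (F2)--(F4) holds at a node reachable
from $s$ by a directed path. This is a finite union of nonempty connected
CRPQs. We use one source symbol $v$, the lower constraints $(L_1,v)$ and
$(L_2,v)$, and the upper constraint $(v\,\$,\,U)$. By (F1), the UCRPQ view
$L_1\lor L_2$ always satisfies all three.

\begin{lemma}\label{lem:pos}
If every coloring of $\mathbb{Z}^2$ contains a forbidden block, then some CRPQ
view over $\Sigma$ satisfies the constraints.
\end{lemma}

\begin{proof}
By compactness, there is $m\ge5$ such that every coloring of
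$\{0,\dots,m-1\}^2$ contains a forbidden block. For $i\le i'$, let
$w_\kappa(i,i')=a_{\kappa,i}\cdots a_{\kappa,i'-1}$, which is empty if $i=i'$.
The view $C(x,y)$ has existential variables $z_{i,j}$, for $0\le i,j\le m$, and
the following atoms, for all $i\le i'$ and $j\le j'$ in this range:
\begin{gather*}
 \bigl(w_1(i,i')+w_2(j,j')\bigr)(z_{i,j},z_{i',j'}),\\
 \bigl(c_1w_1(0,i)+c_2w_2(0,j)\bigr)(x,z_{i,j}),\qquad
 \bigl(d_1w_1(0,i)+d_2w_2(0,j)\bigr)(x,z_{i,j}),\\
 \bigl(e_1w_1(0,i)+e_2w_2(0,j)\bigr)(y,z_{i,j}).
\end{gather*}
Sending $z_{i,j}$ to $i\bmod N$ matches $C$ in $E_1^N$, using the first word of
each atom. Sending it to $j\bmod N$ matches $C$ in $E_2^N$. So the lower
constraints hold.

For the upper constraint, take a match of $C$ at $(s,t)$, and write $z_{i,j}$
also for the value of this variable. Each $z_{i,j}$ is reachable from $s$, so it
suffices to find a fault at one of them. Suppose there is none. Call $z_{i,j}$
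\emph{marked} if it has the $2$-mark $j$. We make three observations.
\begin{enumerate}
\item \emph{The nodes $z_{0,m-1}$ and $z_{0,m}$ are marked.} Let
$j\in\{m-1,m\}$. By (F1), the three atoms from $x$ and $y$ to $z_{0,j}$ cannot
all be witnessed by their first words $c_1,d_1,e_1$. So one of them is witnessed
by its second word, which ends in $a_{2,j-1}$.
\item \emph{If $z_{i,m-1}$ and $z_{i,m}$ are marked, then so is every
$z_{i,j}$.} By (F2), these two nodes differ. For $j<m-1$, the node $z_{i,j}$
therefore differs from one of them, say $z_{i,j'}$. The atom
$(\varepsilon+w_2(j,j'))(z_{i,j},z_{i,j'})$ is then witnessed by its second
word, which begins with $a_{2,j}$.
\item \emph{If $i<m$ and $z_{i,j}$ is marked for all $j$, then $z_{i+1,m-1}$
and $z_{i+1,m}$ are marked.} Let $j\in\{m-1,m\}$. By (F3), the atoms from
$z_{i,j-1}$ and $z_{i,j-4}$ to $z_{i+1,j}$ cannot both be witnessed by their
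first word $a_{1,i}$. Both second words end in $a_{2,j-1}$.
\end{enumerate}
By induction on $i$, every $z_{i,j}$ has the $2$-mark $j$. Exchanging the colors
and the coordinates shows that it also has the $1$-mark $i$.

By (F2), horizontal and vertical neighbors are therefore distinct nodes. So the
atoms between them are not witnessed by $\varepsilon$, and all edges
$(z_{i,j},a_{1,i},z_{i+1,j})$ and $(z_{i,j},a_{2,j},z_{i,j+1})$ are present.
Each diagonal atom $(a_{1,i}+a_{2,j})(z_{i,j},z_{i+1,j+1})$ is witnessed by an
edge. Give $(i,j)$ the color of that edge. This coloring of
$\{0,\dots,m-1\}^2$ contains a forbidden block, which yields a fault (F4), a
contradiction.
\end{proof}

\subsection{Refuting every union-free view}

\begin{lemma}\label{lem:neg}
If some coloring $\sigma$ of $\mathbb{Z}^2$ contains no forbidden block, then no
C2RPQ view, over $\Sigma$ or a larger alphabet, satisfies the constraints.
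\end{lemma}

\begin{proof}
Let $C$ be a C2RPQ that satisfies the lower constraints. We build a pointed
database $(D,s,t)$ with no faults and no $\$$-edges such that $(s,t)\in C^D$.
Adding a $\$$-edge from $t$ to a new node then violates the upper constraint.

Let $N$ be a multiple of $6$ larger than the number of variables of $C$. For
each $\kappa$, fix a match $h_\kappa$ of $C$ in $E_\kappa^N$ at $(x,y)$, with a
witnessing semipath for each atom. Some $n_\kappa\in\{0,\dots,N-1\}$ is not the
value of any variable under $h_\kappa$. For each other node $i$ of the cycle,
let $\pi_\kappa(i)$ be the integer congruent to $i$ modulo $N$ that lies
strictly between $n_\kappa$ and $n_\kappa+N$. Then
$\pi_\kappa(i+1)=\pi_\kappa(i)+1$ whenever both sides are defined.

The \emph{main nodes} of $D$ are the pairs $h(z)=(h_1(z),h_2(z))$, for the
variables $z$ of $C$. They include $s=(x,x)$ and $t=(y,y)$. For main nodes
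$p,p'$, let $\dist_\kappa(p,p')$ be the undirected distance in $E_\kappa^N$
between their $\kappa$-th coordinates. We give the unordered pair $\{p,p'\}$
the color $\kappa$ for which $\dist_\kappa(p,p')$ is larger. Ties are resolved
as follows:
\begin{itemize}
\item $\{s,(0,0)\}$ has color $1$, and $\{t,(0,0)\}$ has color $2$;
\item $\{(i,j),(i+1,j+1)\}$, with $i,j\in\mathbb{Z}_N$, has color
$\sigma(\pi_1(i),\pi_2(j))$;
\item all other ties, including $p=p'$, have color $1$.
\end{itemize}
For each atom $R(z,z')$ of $C$, let $\kappa$ be the color of $\{h(z),h(z')\}$.
Add to $D$ a semipath from $h(z)$ to $h(z')$ that spells the same word as the
witness of this atom in $E_\kappa^N$. Its inner nodes are fresh and pairwise
distinct, and we call them \emph{auxiliary}. If the word is empty, then the
larger of the two distances is $0$, so $h(z)=h(z')$ and nothing need be added.
Thus $(s,t)\in C^D$. The construction has three properties.
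\begin{itemize}
\item[(A)] The edges of color $\kappa$ map homomorphically to $E_\kappa^N$, with
each main node going to its $\kappa$-th coordinate. In particular, if a main
node has the $\kappa$-mark $r$, then this coordinate lies on the cycle and is
congruent to $r$ modulo $6$.
\item[(B)] An auxiliary node has at most two incident edges, and they have the
same color.
\item[(C)] If an edge of color $\kappa$ joins main nodes $p$ and $p'$, then it
comes from a one-letter word. So $\{p,p'\}$ has color $\kappa$, and
$\dist_{\bar\kappa}(p,p')\le\dist_\kappa(p,p')=1$.
\end{itemize}
We now exclude each kind of fault.

\emph{(F1).} The node $z$ has three incident edges, so it is main by (B). By
(C), each of its coordinates is within distance $1$ of both $x$ and $y$. Hence
$z=(0,0)$. Again by (C), $\{s,z\}$ and $\{t,z\}$ have the same color, contrary
to the first rule for ties.

\emph{(F2).} This is excluded by (A).

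\emph{(F3).} Let $p$ and $p'$ be the two predecessors of $z$. Each has incident
edges of both colors, so both are main. By (A),
$\dist_{\bar\kappa}(p,p')\ge3$. If $z$ is main, then (C) gives
$\dist_{\bar\kappa}(p,p')\le2$, a contradiction. If $z$ is auxiliary, then
$p,z,p'$ is an entire added semipath. So $\{p,p'\}$ has color $\kappa$, and
$\dist_{\bar\kappa}(p,p')\le\dist_\kappa(p,p')\le2$, again a contradiction.

\emph{(F4).} Every $z_{i,j}$ has the $1$-mark $r+i$ and the $2$-mark $r'+j$, so
it is main by (B). Along a horizontal edge, the first coordinate increases by
one, by (A). The second coordinates of its two ends are congruent modulo $6$ by
(A), and at distance at most $1$ by (C), so they are equal. Vertical edges are
treated symmetrically. Hence $z_{i,j}=(u+i,u'+j)$ for some
$u,u'\in\mathbb{Z}_N$. These are all main nodes, so their first coordinates
avoid $n_1$ and their second coordinates avoid $n_2$. By (C) and the second rule
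for ties,
\[
  \beta(i,j)=\sigma(\pi_1(u)+i,\ \pi_2(u')+j)\qquad\text{for all }0\le i,j<\ell.
\]
So $\sigma$ contains a forbidden block, contrary to the hypothesis.
\end{proof}

\begin{theorem}\label{thm:undec}
Let $\Qs$ and $\Qt$ be the CRPQs, and let $\Qv$ be the CRPQs or the C2RPQs.
Then exact view existence is r.e.-complete, and hence undecidable. This holds
even for one source symbol, a fixed target alphabet, and three mappings that
are known to be exactly captured by a union of two CRPQs.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:constraints} turns the three constraints into three CRPQ mappings
over a fixed alphabet, which the view $L_1\lor L_2$ exactly captures. By
Lemmas~\ref{lem:pos} and~\ref{lem:neg}, a view in $\Qv$ exactly captures them
iff every coloring of $\mathbb{Z}^2$ contains a forbidden block. Hardness
follows from Fact~\ref{fact:domino}.

For membership, enumerate the candidate views $V$. To test one, add its NWAs to
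the automaton $A$ of Section~\ref{sec:upper}, and increase $k$ so that each
$V(a)$ is in $\Phi$. Then $V(a)\equiv Q_{\T_a}$, where $\T_a$ is the set of
types that contain $V(a)$. The procedures of Lemmas~\ref{lem:sound}
and~\ref{lem:complete} now decide both containments.
\end{proof}

Since each candidate can be tested, it also follows that no computable function
of $M$ bounds the size of the smallest exact CRPQ views. For UCRPQ views and the
same mappings, Theorem~\ref{thm:upper} gives a doubly exponential bound.

\section{Conclusions}\label{sec:concl}

For mappings ranging from CRPQs to UC2RPQs, exact view existence is
\TWOEXP-complete both for path views and for UC2RPQ views, and no larger class
of homomorphism-closed views captures more sets of mappings. For the classes of
CRPQ and C2RPQ views, which lie between the RPQs and the UC2RPQs, the problem is
undecidable.

We leave three questions open. Our lower bound uses parallel atoms, so the
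complexity may be lower for mappings of restricted shape. The views of
Lemma~\ref{lem:pos} have the empty word in some atoms, and we do not know
whether the problem remains undecidable when this is forbidden. Finally, our
reduction does not settle the case of a single mapping $v(x,y)\leadsto q_t$,
which asks whether a given UCRPQ is equivalent to a CRPQ.

\end{document}
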